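# How Private Can the Outcomes Be? Tight Bounds for PRIMO Between Feature and Full Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

In *Private Regression in Multiple Outcomes* (PRIMO), an analyst regresses $l$ outcomes on the same $d$ features of $n$ individuals. Neel (2025) removed the dependence of the error on $l$ by making the outcomes public, and asked whether this loss of privacy can be avoided. We determine how much privacy the outcomes can keep. If an individual's features and any $k$ of their outcomes must be protected, then for large $n$ the optimal error is, up to logarithmic factors,
$$\frac{1}{n\varepsilon}\min\Big\{\sqrt{dl},\ \ d^{3/2}+\sqrt{dk}+\frac{dk}{\sqrt l}\Big\}.$$
We also find the rate in high dimension. The last term comes from an interaction between the two requirements: protecting features and outcomes together can cost polynomially more than the sum of the separate costs. The optimal error can even rise and then fall as $l$ grows. Our lower bound is a tracing attack that edits few outcomes at a time. Our matching algorithm privatizes the projection step, which previously needed public outcomes.

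## 1 Introduction

A biobank records a genotype for each participant, along with thousands of phenotypes, and researchers fit a linear predictor for every phenotype. Neel (2025) formalized the private version of this task as PRIMO. Two of his guarantees frame our work.

- **Full privacy.** The whole record is protected, and the error bound grows like $\sqrt l$.
- **Feature privacy.** The error bound does not depend on $l$, but the outcomes are public.

Neither suits a curator with many sensitive phenotypes. The second algorithm projects a noisy statistic onto a set built from the outcomes, and Neel identifies this step as the obstacle to protecting them. His paper closes by asking for a better dependence on $l$ without weakening full privacy.

There is a natural scale between the two guarantees. A participant can be promised privacy for their genotype together with any $k$ of their phenotypes, without saying in advance which ones. This leads to our question:

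> **How many outcomes can be protected along with the features before the accuracy gained from public outcomes is lost?**

## 2 Preliminaries

Let $X\in\mathbb R^{n\times d}$ have rows $x_i$ with $\|x_i\|_2\le1$, and let $Y\in[-1,1]^{n\times l}$ have rows $y^i$. The least squares solution is $W^*=X^\dagger Y$. The error of $W\in\mathbb R^{d\times l}$ is
$$\mathcal E(W)=\frac{\|XW-Y\|_F^2-\|XW^*-Y\|_F^2}{nl}=\frac{\|X(W-W^*)\|_F^2}{nl}.$$
A dataset is *admissible* if $\|W^*\|_F^2\le l$. In Neel's notation this says $\|\hat w\|_2\le1$. As in his algorithms, the norm of the output is unconstrained.

**Definition 1.** Let $0\le k\le l$ be an integer. Two datasets are *$k$-adjacent* if they differ only in the features of one individual and in at most $k$ outcomes of that individual. An algorithm $\mathcal M$ is *$k$-DP* with parameters $(\varepsilon,\delta)$ if, for all $k$-adjacent $D,D'$ and all events $O$,
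$$\Pr[\mathcal M(D)\in O]\le e^\varepsilon\Pr[\mathcal M(D')\in O]+\delta.$$

Thus $k=0$ is feature DP and $k=l$ is full DP. Privacy is required on all datasets, admissible or not.

**Definition 2.** The optimal error $\alpha_k$ is the infimum of all $\alpha$ for which some $k$-DP algorithm has $\mathcal E\le\alpha$ with probability at least $0.99$ on every admissible dataset.

Throughout, $0<\varepsilon\le1$ and $0<\delta\le n^{-2}$. The letters $c,C$ denote positive absolute constants. The notation $\tilde O$ hides only powers of $\log(n/\delta)$, and in particular no $\log l$. For matrices, $\|\cdot\|_2$ is the spectral norm.

We use basic adaptive composition, group privacy, and the following lemma. All three hold for any adjacency relation.

**Lemma 1** (Gaussian mechanism; Dwork & Roth, 2014). *Let $\varepsilon<1$ and $\eta(\varepsilon,\delta)=\sqrt{2\log(2/\delta)}/\varepsilon$. Adding independent Gaussian noise of standard deviation $\eta(\varepsilon,\delta)\Delta$ to each coordinate of a function with Euclidean sensitivity at most $\Delta$ is $(\varepsilon,\delta)$-DP.*

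We also use the standard bound, for $g\sim N(0,I_q)$,
$$\Pr\big[\|g\|_2>\sqrt q+\sqrt{2s}\big]\le e^{-s}.\tag{1}$$

### 2.1 Private Linear Regression

For one outcome under full DP, Arora et al. (2022) obtained the optimal rate $\min\{\sqrt d/(n\varepsilon),(n\varepsilon)^{-2/3}\}$ in our normalization. Earlier lower bounds cover Lipschitz losses (Bassily et al., 2014) and Gaussian linear models (Cai et al., 2021).

For many outcomes, Neel (2025) builds on the analysis of sufficient statistics perturbation by Wang (2018). He releases $X^TX$ once and then estimates the *association term* $X^TY$. For constant $\varepsilon$ his error is $\tilde O(\sqrt{dl}/n)$ under full DP. Under feature DP he adapts the projection mechanism of Nikolov et al. (2013) and obtains $\tilde O(d^{1/4}/\sqrt n+\sqrt d/n)$. Ghazi et al. (2024) also solve many convex problems on partly public records, with polylogarithmic dependence on the number of problems. In both of these results the public attributes receive no protection.

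Definition 1 belongs to the family of attribute-level guarantees (Kifer & Machanavajjhala, 2011; Ghazi et al., 2023). The projection mechanism of Ghazi et al. (2023) gains accuracy when restricting adjacency lowers the sensitivity. That does not happen here, since changing $x_i$ alone can move $X^TY$ by $2\sqrt l$. For $0<k<l$, we know of no earlier PRIMO guarantee better than those inherited from full DP. Appendix A.1 credits the techniques we use.

## 3 Results

For $p>0$, define the *effective number of outcomes*
$$L(p)=\min\Big\{l,\ \max\Big\{p^2,\ k,\ \frac{k^2p}{l}\Big\}\Big\},$$
and let $p_*$ be the solution of $p^3L(p)=(n\varepsilon)^2$.

**Theorem 1.** *There is an absolute constant $p_0$ such that, whenever $\min\{d,p_*\}\ge p_0$,*
$$cR\le\alpha_k\le\tilde O(R),\qquad R=\min\Big\{\frac{\sqrt{d\,L(d)}}{n\varepsilon},\ \frac1{p_*}\Big\}.$$

The hypothesis excludes only bounded dimension and rates of constant order. The dimension-free term is
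$$\frac1{p_*}=\min\Big\{\Big(\frac{\sqrt l}{n\varepsilon}\Big)^{2/3},\ \max\Big\{(n\varepsilon)^{-2/5},\ \Big(\frac{\sqrt k}{n\varepsilon}\Big)^{2/3},\ \Big(\frac{k}{n\varepsilon\sqrt l}\Big)^{1/2}\Big\}\Big\}.$$

| Regime | $n\varepsilon\,\alpha_k$ | What sets the rate |
|---|---|---|
| $l\le\max\{d^2,k\sqrt d\}$ | $\sqrt{dl}$ | as hard as full DP |
| $k\sqrt d\le l\le\min\{kd,k^2/d\}$ | $dk/\sqrt l$ | features and outcomes together |
| $l\ge kd$ and $k\ge d^2$ | $\sqrt{dk}$ | the $k$ outcomes alone |
| $l\ge\max\{d^2,k^2/d\}$ and $k\le d^2$ | $d^{3/2}$ | the features alone |

*Table 1: The optimal error when $p_0\le d\le p_*$, up to logarithmic factors.*

We draw four conclusions in the range of Table 1.

**The outcomes need not be public.** The worst case over $l$ is $(d^{3/2}+d^{3/4}\sqrt k)/(n\varepsilon)$. Up to logarithmic factors, the optimal public-outcome error is therefore attainable for every $l$ exactly when $k\lesssim d^{3/2}$.

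**A small fraction of the outcomes costs as much as all of them.** Once $k\ge l/\sqrt d$, no algorithm improves on Neel's full DP rate by more than logarithmic factors.

**The two privacy costs do not add.** Take $k=d^2$ and $l=\lceil d^{5/2}\rceil$. Protecting only the features costs $\tilde O(d^{3/2}/(n\varepsilon))$. So does protecting only $k$ outcomes (Remark 1). Protecting both costs $\Omega(d^{7/4}/(n\varepsilon))$.

**More regressions can be easier.** In the same example, increasing $l$ to $d^3$ brings the optimal error back down to $\tilde O(d^{3/2}/(n\varepsilon))$.

Section 4 proves the lower bound, and Section 5 proves the upper bound.

## 4 Lower Bounds: Tracing with $k$ Outcomes

A tracing attack shows that an accurate output is correlated with some individual's record. It then replaces that record to show that a private output cannot be. Under $k$-DP the replacement takes $l/k$ steps, which is too expensive.

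We instead redraw a small part of the feature vector. We then edit just enough outcomes to make the record a correct sample from the model again. Most outcomes survive the edit, so the algorithm might remain correlated with the record by memorizing them. A second use of privacy limits how much it can memorize.

**Theorem 2.** *If $p\le\min\{d,p_*\}$ is a sufficiently large power of two, then $\alpha_k\ge c\sqrt{pL(p)}/(n\varepsilon)$.*

The function $\sqrt{pL(p)}/(n\varepsilon)$ is increasing and equals $R$ at $\min\{d,p_*\}$. Also $L(2p)\le4L(p)$. Taking the largest permitted $p$ therefore gives the lower bound in Theorem 1.

The proof uses three lemmas. The first two are standard and are proved in Appendix A.2. Let $f_\gamma$ be the density $\gamma^{-1}\cos^2(\pi\theta/(2\gamma))$ on $[-\gamma,\gamma]$.

**Lemma 2.** *Let $\Theta$ be a matrix with $q$ independent entries of density $f_\gamma$. Given $\Theta$, let $D$ range over a finite set with probabilities $P_\Theta(D)$ that are positive and smooth in $\Theta$. Let $V$ be a randomized function of $D$ with entries in $[-\gamma,\gamma]$. If $\|V-\Theta\|_F\le\gamma\sqrt q/10$ with probability at least $0.987$, then*
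$$\mathbb E\langle V,\nabla_\Theta\log P_\Theta(D)\rangle\ge q/5.$$

**Lemma 3.** *Let $V(\cdot)$ be $k$-DP. Let datasets $D,D'$ and a real function $F$ with $|F|\le M$ be jointly random and independent of the algorithm's coins. Suppose $D,D'$ are joined by $\kappa$ steps of $k$-adjacency, where $\mathbb Ee^{2\kappa}\le e^9$. If $\mathbb EF(V(D'))=0$, then*
$$\mathbb EF(V(D))\le C\Big(\varepsilon\sqrt{\mathbb EF(V(D'))^2}+\delta M\Big).$$

The third lemma is the limit on memorization.

**Lemma 4.** *Let $y\in\{\pm1\}^l$ have independent coordinates, and put $\xi=y-\mathbb Ey$. Let $V\in\mathbb R^{p\times l}$ be a randomized function of $y$ with $\|V\|_2\le1$. If $V$ is $(1,1/l)$-DP under changes of at most $k\ge1$ coordinates, then*
$$\mathbb E\|V\xi\|_2^2\le C\big(p+\lceil l/k\rceil\big).$$

*Proof.* Split $[l]$ into $s=\lceil l/k\rceil$ blocks of size at most $k$. Let $Q_a$ be the coordinate projection onto block $a$, and put $\xi_a=Q_a\xi$. Let $V_a$ be the output after block $a$ of $y$ is redrawn independently. The pair $(V_a,\xi-\xi_a)$ is independent of $\xi_a$ and has the same law as $(V,\xi-\xi_a)$.

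For any $F$ with values in $[0,4l]$, privacy gives $\mathbb EF(V,\xi)\le e\,\mathbb EF(V_a,\xi)+4$. The coordinates of $\xi$ have variance at most one, so
$$A:=\sum_a\mathbb E\|V\xi_a\|_2^2\le e\sum_a\mathbb E\|VQ_a\|_F^2+4s\le ep+4s.$$
In the same way,
$$\begin{aligned}\mathbb E|\langle V(\xi-\xi_a),V\xi_a\rangle|&\le e\,\mathbb E\|Q_aV^TV(\xi-\xi_a)\|_2+4\\&\le e\,\mathbb E\|Q_aV^TV\xi\|_2+e\,\mathbb E\|V\xi_a\|_2+4.\end{aligned}$$
Let $B=\mathbb E\|V\xi\|_2^2=\sum_a\mathbb E\langle V\xi,V\xi_a\rangle$. Summing over $a$ and applying Cauchy–Schwarz gives
$$B\le A+e\sqrt{sB}+e\sqrt{sA}+4s.$$
Hence $B\le C(p+s)$. ∎

*Proof of Theorem 2.* Write $L=L(p)$. Our datasets use only the first $p$ feature coordinates, and we discard the others. If $L\le p^2$, feature privacy alone forces the bound, as we show in Appendix A.3. So assume $L>p^2$. Then $l>p^2$ and $k\ge1$, and there are two cases.

- **Case 1:** $l\le kp$, so $L=\min\{l,k^2p/l\}$. Let $b$ be the smallest power of two with $b\ge l/L$. Then $b\le p$ and $b\le2l/L$.
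- **Case 2:** $l>kp$, so $L=k$. Let $b=1$.

**The instance.** Put $\gamma=1/(4\sqrt p)$, and draw the entries of $\Theta\in\mathbb R^{p\times l}$ independently from $f_\gamma$. Split $[p]$ into $b$ equal blocks with coordinate projections $P_1,\dots,P_b$.

To draw a record $(x,y)$, let the vectors $\sqrt b\,P_ax$ be independent, each a uniformly random signed basis vector in its block. Then
$$\|x\|_2=1,\qquad \mathbb Exx^T=I/p,\qquad\|\Theta^Tx\|_\infty\le\gamma\sqrt b\le1/4.$$
Given $x$, the outcomes are independent signs with mean vector $\mu=\tanh(\Theta^Tx)$. Write $\xi=y-\mu$. The gradient in $\Theta$ of the record's log likelihood is $x\xi^T$.

For a small constant $c_1$, draw
$$m=\lfloor c_1p^{3/2}\sqrt L/\varepsilon\rfloor$$
records independently given $\Theta$. Since $p\le p_*$ we have $m\le n$. Fill the remaining rows with zeros. Since $L>p^2$, the ratio $m/p^2$ is as large as we like once $p$ is large.

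Suppose a $k$-DP algorithm $\hat W$ has error at most $m/(15000pn)$ with probability $0.99$ on admissible datasets. This quantity has order $\sqrt{pL}/(n\varepsilon)$, so it suffices to reach a contradiction.

**Accuracy implies correlation.** Let $\bar Y=\mathbb E[Y\mid X,\Theta]$. With probability at least $0.997$ the following all hold.

1. $\|(p/m)X^TX-I\|_2\le0.01$. The expected squared Frobenius norm of this matrix is at most $p^2/m$, so Markov's inequality applies.
2. $\|X^\dagger(Y-\bar Y)\|_F\le\sqrt l/120$. Given any $X$ satisfying item 1, the expected square is at most $l\|X^\dagger\|_F^2\le2lp^2/m$.
3. $\|\Theta\|_2\le32\gamma\sqrt l$. The diagonal entries of $\Theta\Theta^T$ are at most $\gamma^2l$. Its off-diagonal part has expected Frobenius norm at most $p\gamma^2\sqrt l\le\gamma^2l$, and so exceeds $1000\gamma^2l$ with probability at most $0.001$.

For $|t|\le1/4$ we have $|\tanh t-t|\le|t|/48$. Together with item 1 and $\|\Theta\|_F\le\sqrt l/4$, this gives $\|X^\dagger(\bar Y-X\Theta)\|_F\le\sqrt l/120$. Hence $\|W^*-\Theta\|_F\le\sqrt l/60$, and the dataset is admissible. When the algorithm succeeds, item 1 also gives $\|\hat W-W^*\|_F\le\sqrt l/120$.

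Let $V$ be the Euclidean projection of $\hat W$ onto the convex set of matrices with entries in $[-\gamma,\gamma]$ and spectral norm at most $32\gamma\sqrt l$. Then $V$ is $k$-DP. With probability at least $0.987$ we have $\|V-\Theta\|_F\le\sqrt l/40=\gamma\sqrt{pl}/10$. Lemma 2 yields
$$\sum_{i=1}^m\mathbb E\langle x_i,V\xi^i\rangle\ge pl/5.\tag{2}$$

**Privacy limits correlation.** We will show that each of the $m$ records satisfies
$$\mathbb E\langle x,V\xi\rangle\le C\big(\varepsilon\gamma l/\sqrt L+\delta l\big),\tag{3}$$
with $C$ independent of $c_1$. The left side of (2) is then at most $C(c_1pl+l)$. This contradicts (2) when $c_1$ is small and $p$ is large.

*Case 1.* Fix a feature block $a$. We couple two datasets $D,D'$ that agree outside the record in question. First draw $D'$ from the model. Call its record $(x',y')$, with mean $\mu'$ and residual $\xi'$. Obtain $x$ from $x'$ by redrawing block $a$ independently. With $\omega=1/\sqrt{pb}$,
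$$\|\mu-\mu'\|_\infty\le2\gamma/\sqrt b=\omega/2.$$
Let $J\subseteq[l]$ contain each index independently with probability $\omega$. For $j\notin J$, set $y_j=y'_j$. For $j\in J$, let $y_j$ be a fresh sign with mean $\mu'_j+(\mu_j-\mu'_j)/\omega$, which lies in $[-3/4,3/4]$.

Given $\Theta,x,x'$, the coordinates of $y$ are independent with mean $\mu$. So the dataset $D$ containing $(x,y)$ also follows the model. Given $\Theta,D',x$, they are still independent, and
$$\mathbb E[\xi\mid\Theta,D',x]=(1-\omega)\xi'.\tag{4}$$

The two datasets are joined by $\kappa\le1+|J|/k$ steps. Our choice of $b$ gives $\mathbb E|J|=l/\sqrt{pb}\le k$, so
$$\mathbb Ee^{2\kappa}\le e^2\exp\big(k(e^{2/k}-1)\big)\le e^9.$$

Define $F_a(V)=\langle P_ax,V\xi\rangle$, which is bounded by $2\gamma l/\sqrt b$, and put $V'=V(D')$. Given $\Theta,D',V',x$, equation (4) shows that $F_a(V')$ has mean $(1-\omega)\langle P_ax,V'\xi'\rangle$. Its conditional variance is at most $\gamma^2l/b$. The vector $P_ax$ is independent of $(\Theta,D',V')$, with mean zero and second moment $P_a/p$. Since $(V',\xi')$ has the same law as $(V,\xi)$,
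$$\mathbb EF_a(V')=0,\qquad\mathbb EF_a(V')^2\le\frac{\gamma^2l}{b}+\frac1p\,\mathbb E\|P_aV\xi\|_2^2.\tag{5}$$

Apply Lemma 4 to $V/(32\gamma\sqrt l)$, conditionally on $\Theta$, $x$ and the other records. Its privacy hypothesis holds because $l\le kp\le Lp\le n^2$. As $l/k\le p$, it gives $\mathbb E\|V\xi\|_2^2\le C\gamma^2lp$. The second moments in (5) therefore sum over $a$ to at most $C\gamma^2l$. By Lemma 3 and Cauchy–Schwarz,
$$\mathbb E\langle x,V\xi\rangle=\sum_{a=1}^b\mathbb EF_a(V)\le C\big(\varepsilon\gamma\sqrt{bl}+\delta\gamma\sqrt b\,l\big).$$
This proves (3), since $b\le2l/L$ and $\gamma\sqrt b\le1$.

*Case 2.* Split the outcomes into at most $2l/k$ blocks of size at most $k$, with projections $Q_a$. Put $F_a(V)=\langle x,VQ_a\xi\rangle$. Since $x$ is a signed basis vector, $|F_a|\le2\gamma k$.

Obtain $D'$ by redrawing block $a$ of this record's outcomes, which is a single step. Given $\Theta$ and $x$, the vector $Q_a\xi$ is centered and independent of $V(D')$. So $F_a(V(D'))$ has mean zero and second moment at most $\gamma^2k$. Summing Lemma 3 over the blocks gives (3) with $L=k$. ∎

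## 5 Matching Algorithms for Large $l$

### 5.1 Projection with Private Outcomes

We first estimate $G=U^TY$, where $U\in\mathbb R^{n\times p}$ has rows $u_i$ of norm at most one and plays the role of the features.

Our starting point is the dual form of the projection. Projecting a matrix $A$ onto $\{U^TY:\max_i\|u_i\|_2\le1\}$ amounts to subtracting the minimizer $E$ of $\frac12\|A-E\|_F^2+\sum_i\|Ey^i\|_2$. We view $E$ as an estimate of the noise in $A$. To make it stable in $Y$, we smooth the penalty and require $E$ to act on sparse vectors no more strongly than Gaussian noise does.

For parameters $\tau,\nu>0$, define
$$h(w)=\max_{\|u\|_2\le1}\Big\{\langle u,w\rangle-\tau\|u\|_2-\frac\tau2\|u\|_2^2\Big\},$$
$$\mathcal K=\big\{E\in\mathbb R^{p\times l}:\ \|E\Delta\|_2\le\nu\ \text{ for every $k$-sparse }\Delta\in[-1,1]^l\big\},$$
$$\mathrm{Den}_{Y,\sigma}(A)=A-\operatorname*{arg\,min}_{E\in\sigma\mathcal K}\Big\{\frac12\|A-E\|_F^2+\sum_{i=1}^nh(Ey^i)\Big\}.$$
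The function $h$ is the conjugate of a $\tau$-strongly convex function on the unit ball. So it is convex, and its gradient is $1/\tau$-Lipschitz with norm at most one. Also $h(w)=0$ when $\|w\|_2\le\tau$.

The sensitivity of this denoiser shrinks with the noise level $\sigma$. We can therefore release its output with less noise than its input had, and repeat.

> **Algorithm 1:** `ProjCascade`. Input: $U,Y,k,\varepsilon,\delta$.
>
> 1. Set $T=\lceil\log_2n\rceil$, $\ \eta=\eta\big(\frac{\varepsilon}{T+1},\frac{\delta}{T+1}\big)$, $\ v=l/k$, and $\lambda=\frac12v^{-1/(2T)}$.
> 2. Set $\beta=\sqrt p+\sqrt{8\log n}$, $\ \nu=\beta\sqrt k+k\sqrt{2\log(2ev)}$, and $\tau=\max\{6\eta\beta l,\ 2\eta\nu\sqrt l/\lambda\}$.
> 3. Draw independent standard Gaussian matrices $Z_0,\dots,Z_T\in\mathbb R^{p\times l}$.
> 4. Set $\sigma_0=2\eta\sqrt l$ and $G_0=U^TY+\sigma_0Z_0$.
> 5. For $t=0,\dots,T-1$, set $\sigma_{t+1}=2\eta\sqrt k+\lambda\sigma_t$ and $G_{t+1}=\mathrm{Den}_{Y,\sigma_t}(G_t)+\sigma_{t+1}Z_{t+1}$.
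> 6. Return $G_T$.

**Theorem 3.** *Let $n\ge4$ and $1\le k\le\min\{l,n^2\}$. Algorithm 1 is $k$-DP in $(U,Y)$. If $U$ has at most $m$ nonzero rows, then with probability at least $1-1/n$,*
$$\frac1l\|G_T-U^TY\|_F^2=\tilde O\Big(\frac m\varepsilon\Big(\sqrt p+\frac k{\sqrt l}\Big)+\frac{pk}{\varepsilon^2}\Big).$$

Take $U=X$ and $k\le\min\{\sqrt{dl},n\varepsilon/\sqrt d\}$. The squared error for $X^TY/n$ is then $\tilde O(l\sqrt d/(n\varepsilon))$, the bound that Neel's Theorem 2 obtains with public outcomes.

*Proof.* We need three properties of the denoiser.

**Lemma 5.**

*(a) The map $\mathrm{Den}_{Y,\sigma}$ is 1-Lipschitz in the Frobenius norm.*

*(b) If $Y,Y'$ differ in at most $k$ entries of one row, then for every $A$,*
$$\|\mathrm{Den}_{Y,\sigma}(A)-\mathrm{Den}_{Y',\sigma}(A)\|_F\le2\sqrt k+2\sigma\nu\sqrt l/\tau.$$

*(c) If $Z\in\mathcal K$ and $\sigma\|Zy^i\|_2\le\tau$ for all $i$, then $\|\mathrm{Den}_{Y,\sigma}(G+\sigma Z)-G\|_F^2\le5m\tau$.*

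*Proof of Lemma 5.* (a) Let $E,E'$ be the minimizers for inputs $A,A'$. Adding their optimality conditions gives $\|E-E'\|_F^2\le\langle A-A',E-E'\rangle$. Expanding the square then gives $\|(A-E)-(A'-E')\|_F\le\|A-A'\|_F$.

(b) Both objectives are 1-strongly convex on $\sigma\mathcal K$. The distance between their minimizers is thus at most the largest norm of the difference of their gradients on that set. If the differing rows are $y,y'$, this difference is
$$\nabla h(Ey)(y-y')^T+\big(\nabla h(Ey)-\nabla h(Ey')\big)y'^T.$$
The first term has norm at most $2\sqrt k$. The second has norm at most $\|E(y-y')\|_2\sqrt l/\tau\le2\sigma\nu\sqrt l/\tau$.

(c) The point $\sigma Z$ is feasible and has objective value $\frac12\|G\|_F^2$. Let $E$ be the minimizer, so the error is $B=\sigma Z-E$. Optimality gives $\frac12\|G+B\|_F^2+\sum_ih(Ey^i)\le\frac12\|G\|_F^2$. Rearranging,
$$\frac12\|B\|_F^2\le\sum_i\Big(\langle u_i,Ey^i\rangle-h(Ey^i)-\sigma\langle u_i,Zy^i\rangle\Big)\le\frac52\tau\sum_i\|u_i\|_2\le\frac52m\tau.$$
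The middle step takes $u=u_i$ in the definition of $h$. ∎

**Privacy.** The matrix $U^TY$ has sensitivity at most $2\sqrt l$. Regard all of $G_0,\dots,G_T$ as released. Given $G_t$, the next round reads the data only through $Y$. By Lemma 5(b) and the choice of $\tau$, its sensitivity is at most $2\sqrt k+\lambda\sigma_t/\eta=\sigma_{t+1}/\eta$. Lemma 1 and composition over the $T+1$ releases give $k$-DP.

**Accuracy.** Since $\lambda\le1/2$, we have $\sigma_t\le4\eta\sqrt k+\lambda^t\sigma_0$. Hence $\sigma_t\le6\eta\sqrt l$ for all $t$, and $\sigma_T\le6\eta\sqrt k$.

By convexity, membership in $\mathcal K$ need only be checked on vectors in $\{0,\pm1\}^l$ with exactly $k$ nonzero entries. There are at most $(2ev)^k$ of these, so (1) gives $\Pr[Z_t\notin\mathcal K]\le n^{-4}$. Each of the bounds $\|Z_ty^i\|_2\le\beta\sqrt l$ and $\|Z_T\|_F\le\beta\sqrt l$ also fails with probability at most $n^{-4}$. With probability at least $1-1/n$ none of these fail, and Lemma 5(c) applies in every round.

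Write $G_t=G+B_t+\sigma_tZ_t$, so that $B_0=0$. Parts (a) and (c) give $\|B_{t+1}\|_F\le\|B_t\|_F+\sqrt{5m\tau}$. Therefore
$$\|G_T-G\|_F\le T\sqrt{5m\tau}+6\eta\beta\sqrt{kl}.\tag{6}$$

It remains to bound $\tau$. Since $T\ge2$ and $v\geq1$,
$$\tau/l\le6\eta\beta+4\eta\,v^{1/(2T)-1/2}\sqrt{2k\log(2ev)}.$$
If $v\le n^8$, then $v^{1/(2T)}\le16$, and the last term is $\tilde O(\eta k/\sqrt l)$. If $v>n^8$, then $v^{-1/4}\sqrt{\log(2ev)}\le Cv^{-1/8}\le C/n$, and the last term is $O(\eta)$ because $k\le n^2$. In both cases $\tau/l=\tilde O((\sqrt p+k/\sqrt l)/\varepsilon)$. Substituting into (6) proves Theorem 3. ∎

### 5.2 PRIMO Under $k$-DP

As in Neel's `ReuseCov`, we release one noisy covariance matrix for all the regressions. We also use it to rescale the features, so that few rows remain large.

Put $p=\min\{d,\lfloor p_*\rfloor\}$ and $L=L(p)$. Let $\Lambda=C\log(n/\delta)\sqrt{pL}/\varepsilon$ for a large constant $C$. If $k=0$ we use $k=1$, which leaves $L$ unchanged.

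> **Algorithm 2:** `ReuseCovCascade`. Input: $X,Y,k,\varepsilon,\delta$.
>
> 1. If $p=d$, set $\tilde X=X$. Otherwise draw $\Phi\in\mathbb R^{p\times d}$ with independent $N(0,1/p)$ entries, put $\varrho=1+2\sqrt{\log n}$, and let $\tilde X$ have rows $\Phi x_i/\max\{\varrho,\|\Phi x_i\|_2\}$.
> 2. Release $A=\tilde X^T\tilde X+E_1+\Lambda I$. Here $E_1$ is symmetric, and its upper triangle has independent centered Gaussian entries of standard deviation $2\eta(\varepsilon/2,\delta/2)$. Return $0$ unless $A\succeq(\Lambda/2)I$.
> 3. Set $U=\sqrt{\Lambda/2}\,\tilde XA^{-1/2}$.
> 4. If $L=l$, release an estimate $\hat G$ of $U^TY$ by Lemma 1 with budget $(\varepsilon/2,\delta/2)$.
> 5. If $L<l$, then for $j=0,\dots,T=\lceil\log_2n\rceil$, form $U_j$ by multiplying the rows of $U$ with norm in $(2^{-j-1},2^{-j}]$ by $2^j$ and zeroing the others. Run Algorithm 1 on $(U_j,Y)$ with budget $\big(\frac\varepsilon{2T+2},\frac\delta{2T+2}\big)$ to get $\hat G_j$. Set $\hat G=\sum_j2^{-j}\hat G_j$.
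> 6. Set $\tilde W=\sqrt{2/\Lambda}\,A^{-1/2}\hat G$. Return $\tilde W$ if $p=d$, and $\Phi^T\tilde W/\varrho$ otherwise.

**Theorem 4.** *Under the hypothesis of Theorem 1, Algorithm 2 is $k$-DP. On every admissible dataset its error is $\tilde O(R)$ with probability at least $0.99$.*

*Proof.* Step 2 uses half the privacy budget. Given $\Phi$ and $A$, row $i$ of $U$ and of each $U_j$ depends only on $x_i$ and has norm at most one. Privacy follows by composition. Theorem 3 applies in Step 5 because $L<l$ implies $k\le L\le n^2$.

A symmetric $p\times p$ standard Gaussian matrix has spectral norm at most $C(\sqrt p+\sqrt{\log n})$ with probability $1-1/n$ (Vershynin, 2018, Corollary 4.4.8). We may therefore assume $\|E_1\|_2\le\Lambda/2$. Then $A\succeq\tilde X^T\tilde X+(\Lambda/2)I$, and so $\|U\|_F^2\le p\Lambda/2$.

Let $E_2=\hat G-U^TY$. We claim that with probability $1-O((\log n)/n)$,
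$$\|E_2\|_F^2=\tilde O(l\Lambda^2).\tag{7}$$
In Step 4 this follows from (1). In Step 5, $U_j$ has at most $2\cdot4^jp\Lambda$ nonzero rows, so Theorem 3 gives
$$\frac{4^{-j}}l\|\hat G_j-U_j^TY\|_F^2=\tilde O\Big(\frac\Lambda\varepsilon\Big(p^{3/2}+\frac{pk}{\sqrt l}\Big)+\frac{pk}{\varepsilon^2}\Big)=\tilde O(\Lambda^2).$$
The last step uses $L=\max\{p^2,k,k^2p/l\}$. Rows belonging to no $U_j$ have norm at most $1/n$, and together contribute at most $\sqrt l$ to $\|E_2\|_F$. The triangle inequality proves (7).

The quadratic $Q(W)=\|\tilde XW-Y\|_F^2+\langle W,(E_1+\Lambda I)W\rangle$ is minimized at $W_0=A^{-1}\tilde X^TY$. Moreover,
$$Q(\tilde W)-Q(W_0)=\|A^{1/2}(\tilde W-W_0)\|_F^2=2\|E_2\|_F^2/\Lambda.$$
Hence, for every $W\in\mathbb R^{p\times l}$,
$$\|\tilde X\tilde W-Y\|_F^2\le Q(\tilde W)\le\|\tilde XW-Y\|_F^2+\tfrac32\Lambda\|W\|_F^2+\tilde O(l\Lambda).\tag{8}$$
If $p=d$, taking $W=W^*$ gives error $\tilde O(\Lambda/n)=\tilde O(R)$.

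If $p<d$, then (1) shows that $\tilde X=X\Phi^T/\varrho$ with probability at least $1-1/n$. Take $W=\varrho\Phi W^*$. The least squares residual is orthogonal to the columns of $X$, so
$$\|\tilde XW-Y\|_F^2=\|XW^*-Y\|_F^2+\|X(\Phi^T\Phi-I)W^*\|_F^2.$$
For fixed vectors $x,w$ we have $\mathbb E(x^T(\Phi^T\Phi-I)w)^2\le2\|x\|_2^2\|w\|_2^2/p$. The last term thus has expectation at most $2nl/p$. Also $\mathbb E\|W\|_F^2\le\varrho^2l$. Apply Markov's inequality to both, each with failure probability $0.001$. Then (8) bounds the error by $\tilde O(\Lambda/n+1/p)=\tilde O(1/p_*)=\tilde O(R)$.

Since $n\ge p_0$, the total failure probability is below $0.01$ when $p_0$ is large. ∎

Theorems 2 and 4 together prove Theorem 1.

**Remark 1.** If the features are public and only $k\ge1$ outcomes are protected, then $U^TY$ has sensitivity $2\sqrt k$. The same proof, with $p=d$, $L=k$ and Step 4 in place of Step 5, gives error $\tilde O(\sqrt{dk}/(n\varepsilon))$. This is the comparison used in Section 3.

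### 5.3 Computational Efficiency

Each round of Algorithm 1 minimizes a smooth, strongly convex function. Solving to a guaranteed Frobenius distance of one from the minimizer changes only constants. The expensive part is the constraint set.

Note that $\max_\Delta\|E\Delta\|_2$ equals the maximum, over unit vectors $w$, of the sum of the $k$ largest absolute entries of $E^Tw$. Restricting $w$ to a $1/2$-net gives a convex set between $\mathcal K$ and $2\mathcal K$. Its separation oracle runs in time $2^{O(p)}\mathrm{poly}(l)$, and doubling $\tau$ preserves the analysis.

For polynomial time, replace $\mathcal K$ by the matrices whose columns have norm at most $\beta+\sqrt{2\log l}$, and let $\nu$ be $k$ times this bound. The proof of Theorem 3 then goes through with $k\sqrt{p/l}$ in place of $k/\sqrt l$. In particular, the optimal rate is attained in polynomial time whenever $k\le\sqrt l$. The same is true whenever $L=l$, since Step 5 is then not used.

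### 5.4 Limitations

For $k<l$, our guarantee is weaker than full DP. It does not prevent inference about one phenotype from many correlated ones. Theorem 1 fixes the feature, outcome and coefficient norms at one, averages the error over the outcomes, and leaves logarithmic factors open. We have not optimized constants or run experiments. Finally, we do not know whether the term $dk/(n\varepsilon\sqrt l)$ can be attained in polynomial time in the regime where it dominates.

## A Appendix

### A.1 Additional Related Work

**Tracing.** Fingerprinting lower bounds for private estimation go back to Bun et al. (2014) and Dwork et al. (2015). Lemma 2 is a form of the score attack of Cai et al. (2023), with the cosine prior familiar from the van Trees inequality. Appendix A.3 follows the pattern of Bun et al., who combine reconstruction across groups with tracing inside a group. The new ingredients in Section 4 are the block design, the coupling behind (4), and their combination with Lemma 4.

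**Projection and dimension reduction.** Lemma 5(c) is a penalized version of the analysis of Nikolov et al. (2013). Lemma 5(b) uses the stability of strongly convex minimizers, as in Chaudhuri et al. (2011). The random projection in Algorithm 2 follows Arora et al. (2022). We have not seen the constraint $\mathcal K$ or the decreasing sequence of noise levels used to privatize a data-dependent projection.

**Split attributes.** Auddy et al. (2026) study regression when different parties hold different attributes and exchange private messages. Our lower bound applies to a single trusted curator who sees all the data.

### A.2 Lemmas

*Proof of Lemma 2.* The hypothesis gives
$$\mathbb E\|V-\Theta\|_F^2\le(0.01+4\cdot0.013)\gamma^2q\le\gamma^2q/16.$$
Index the entries by $j\in[q]$, and let $g(\Theta)=\mathbb E[V\mid\Theta]$. Differentiating the finite sum over $D$ shows that the quantity to be bounded is $\sum_j\mathbb E\,\partial_jg_j$. Since $f_\gamma$ vanishes at $\pm\gamma$, integration by parts gives
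$$\mathbb E\,\partial_jg_j=1-\mathbb E\Big[(V_j-\Theta_j)\frac{f_\gamma'(\Theta_j)}{f_\gamma(\Theta_j)}\Big].$$
We have $\int(f_\gamma')^2/f_\gamma=\pi^2/\gamma^2$. By Cauchy–Schwarz the sum is at least $q(1-\pi/4)\ge q/5$. ∎

*Proof of Lemma 3.* Condition on $D,D',F,\kappa$. By group privacy, $V(D)$ and $V(D')$ are indistinguishable with parameters $(\kappa\varepsilon,\kappa e^\kappa\delta)$. Integrating the tails of the positive and negative parts of $F$ gives, conditionally,
$$\mathbb EF(V(D))\le\mathbb EF(V(D'))+(e^{\kappa\varepsilon}-1)\,\mathbb E|F(V(D'))|+2\kappa e^\kappa\delta M.$$
Now use $e^{\kappa\varepsilon}-1\le\varepsilon e^\kappa$ and $\kappa e^\kappa\le e^{2\kappa}$. Removing the conditioning and applying Cauchy–Schwarz proves the lemma. ∎

### A.3 Proofs from Section 4

*Proof of Theorem 2 when $L\le p^2$.* Here $L=\min\{l,p^2\}$. Let $r\in(L/2,L]$ be a power of two. Form $H\in\mathbb R^{r\times l}$ by placing $\lfloor l/r\rfloor$ Hadamard matrices side by side and adding zero columns. Then $HH^T=l'I$ with $l/2\le l'\le l$.

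Draw the entries of $\Theta\in\mathbb R^{r\times p}$ independently from $f_{1/2}$. For a small constant $c_1$, put
$$s=\lfloor c_1\sqrt p/\varepsilon\rfloor,\qquad t=\lceil10^6s\sqrt r\rceil.$$
For each $a\in[r]$, create a group of $s$ individuals whose outcomes equal row $a$ of $H$. Each independently receives features $z/\sqrt p$, where $z$ consists of independent signs with means $\Theta_{a1},\dots,\Theta_{ap}$. For each basis vector $e_j\in\mathbb R^p$, add $t$ copies of the record $(e_j,0)$. Since $r\le p^2$ and $p\le p_*$, this uses $rs+pt\le Cps\sqrt r\le n$ rows when $c_1$ is small. Fill the rest with zeros.

Write $X^TX=tI+A$, where $A\succeq0$ comes from the groups. Its diagonal entries are $rs/p\le s\sqrt r$. Each off-diagonal entry is a sum of $r$ independent centered terms bounded by $s/p$. Bounding the off-diagonal part by its Frobenius norm gives $\mathbb E\|A\|_2\le2s\sqrt r$. So $S=I+A/t$ satisfies $\|S^{-1}-I\|_2\le0.01$ with probability at least $0.999$.

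Let $\bar Z\in\mathbb R^{r\times p}$ hold the group averages of the vectors $z$. Then
$$W^*=\frac{s}{t\sqrt p}\,S^{-1}\bar Z^TH,\qquad\|W^*\|_F\le\frac{s\sqrt{rl}}t\le\sqrt l,$$
so the dataset is always admissible. Also $\mathbb E\|\bar Z-\Theta\|_F^2\le rp/s$. For large $p$, this gives $\|\bar Z-\Theta\|_F\le\sqrt{rp}/60$ with probability at least $0.999$.

Suppose a $k$-DP algorithm $\hat W$ has error at most $\alpha=rs^2/(7200tn)$ with probability $0.99$. This $\alpha$ has order $\sqrt{pL}/(n\varepsilon)$. The linear map $\Gamma(W)=\frac{t\sqrt p}{sl'}HW^T$ sends $W^*$ to $\bar ZS^{-1}$. Since $X^TX\succeq tI$, success implies
$$\|\Gamma(\hat W)-\Gamma(W^*)\|_F^2\le\frac{t^2p}{s^2l'}\cdot\frac{nl\alpha}t\le\frac{rp}{3600}.$$
Let $V$ be $\Gamma(\hat W)$ with its entries clipped to $[-1/2,1/2]$. Combining the three error bounds, $\|V-\Theta\|_F\le\sqrt{rp}/20$ with probability at least $0.988$.

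For an individual in group $a$, define
$$F(V)=\sum_{j=1}^pV_{aj}\,\frac{z_j-\Theta_{aj}}{1-\Theta_{aj}^2}.$$
Summed over the $rs$ group members, these functions equal $\langle V,\nabla_\Theta\log P_\Theta(D)\rangle$. By Lemma 2 their expectations sum to at least $rp/5$.

Obtain $D'$ by setting this individual's features to zero, which changes no outcomes. Given $\Theta$, the fractions in $F$ are independent, centered, bounded by $2$, and independent of $V(D')$. Thus $|F|\le p$, and $F(V(D'))$ has mean zero and second moment at most $p$. Lemma 3 now gives
$$rp/5\le Crs\big(\varepsilon\sqrt p+\delta p\big)\le C(c_1+1/n)\,rp.$$
Since $n\ge p$, this is a contradiction for small $c_1$ and large $p$. ∎
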